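# Well-Supported Correlated Equilibria from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate correlated equilibrium gives good advice on average, but a rare recommendation can be arbitrarily bad. A *well-supported* correlated equilibrium requires every recommendation to be nearly optimal for the player who receives it. For general games with $n$ players and two actions each, the known bounds on the number of queries needed to find one were linear from below and exponential from above. We show that polynomially many queries suffice, even with noisy payoffs and in polynomial time. For any fixed number of actions, the optimal number of observed payoffs is $\widetilde\Theta(n^2/\epsilon^2)$. We also show that linearly many queries do not suffice: $\widetilde\Omega(n^{5/3})$ are needed even when each query reveals every player's exact payoff.

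## 1 Introduction

A standard way to coordinate many agents in an unknown environment is to learn a correlated equilibrium from sampled payoffs. A mediator then draws a joint action and privately recommends one action to each agent. No-regret learning guarantees that the gain from disobeying is small when averaged over recommendations. An agent, however, decides whether to obey after seeing the recommendation.

For example, a routing service that sends a driver down a closed road once in a thousand trips can still be running a $0.001$-correlated equilibrium. The driver will ignore that advice, and any advice to other drivers that relied on it is no longer justified. A well-supported equilibrium excludes this by bounding the gain conditional on each recommendation.

One might compute a very accurate equilibrium and delete its rare recommendations. But each deletion changes the conditional distributions of the next rarest recommendations, and the effect can pass through every action in the game. This argument needs exponentially small error, which ordinary sampling cannot provide.

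Goldberg and Roth (2016) studied this problem. They proved an $\Omega(n)$ query lower bound, and a polynomial upper bound for games with concise descriptions. To our knowledge, it has remained open whether polynomially many queries suffice for general games.

**Contributions** We answer this question affirmatively for games with $n$ players and $m$ actions each. Our Restart policy runs in polynomial time and makes nearly quadratically many queries in $n$. Our Scale Halving policy observes $\widetilde O(n^2m^3/\epsilon^2)$ noisy payoffs, and we prove that $\Omega(n^2m/\epsilon^2)$ are necessary. For the stronger queries of Goldberg and Roth, which return all $n$ payoffs exactly, we raise the lower bound from $\Omega(n)$ to $\widetilde\Omega(n^{5/3}m)$.

### 1.1 Related Work

#### 1.1.1 Query Complexity of Equilibria

For two actions and constant accuracy, ordinary correlated equilibria take $\Theta(\log n)$ queries (Goldberg and Roth, 2016). Exact correlated equilibria have exponential cost, counting queries and output size (Hart and Nisan, 2018). Well-supported approximate Nash equilibria need exponentially many queries (Babichenko, 2016).

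#### 1.1.2 Regret Minimization and Duality

Both of our policies play stationary distributions of Markov chains on actions. This idea comes from Hart and Schmeidler (1989) and underlies the algorithms of Hart and Mas-Colell (2000) and Blum and Mansour (2007). Their regret bounds have additive terms that swamp rare recommendations.

Papadimitriou and Roughgarden (2008) collect product distributions until no dual certificate remains, and then solve a linear program. Scale Halving follows that plan. Their analysis assumes exact expected payoffs. We replace their ellipsoid method by a Brouwer fixed point, as in defensive forecasting (Vovk, Takemura and Shafer, 2005), followed by a halving argument (Littlestone, 1988).

#### 1.1.3 Rationalizability

Wu, Xu and Yao (2022) show that a very accurate correlated equilibrium can consist entirely of iteratively dominated play. Wang, Kong, Bai and Jin (2023) learn equilibria that avoid such actions. Their guarantee does not bound the conditional gain of each recommendation. Restart shares three devices with their method: a concentrated initial strategy, exploration by one player at a time, and removal of tiny probabilities.

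## 2 General Problem Definition

There are $n\ge2$ players, each with actions $\{0,\dots,m-1\}$, where $m\ge2$. Player $i$ has an unknown payoff $u_i(s)\in[0,1]$ at the action profile $s$. A *pair* $p=(i,a)$ consists of a player and an action, and $D=nm$ is the number of pairs. Throughout, $\epsilon,\delta\in(0,1)$.

### 2.1 Well-Supported Equilibria

For a nonnegative measure $\mu$ on profiles and a pair $p=(i,a)$, define the mass and regrets
$$M_p(\mu)=\mu(s_i=a),\qquad R_{p,b}(\mu)=\sum_{s:s_i=a}\mu(s)\big(u_i(b,s_{-i})-u_i(s)\big),\qquad R_p=\max_bR_{p,b}.$$
The function $R_p$ is nonnegative and convex.

**Definition 2.1 (Well-Supported Correlated Equilibrium).** A distribution $\mu$ is an $\epsilon$-WSCE if $R_p(\mu)\le\epsilon M_p(\mu)$ for every pair $p$.

The condition is invariant under scaling, so it suffices to find a nonzero measure that satisfies it.

### 2.2 Sampling Policy

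A *payoff query* $(s,i)$ returns a fresh random value in $[0,1]$ with mean $u_i(s)$. It is *exact* if it returns $u_i(s)$ itself. A *profile query* $s$ returns the exact vector $(u_1(s),\dots,u_n(s))$. A policy chooses queries adaptively and then outputs a distribution.

**Definition 2.2 (Sound Policy).** A policy is $(\epsilon,\delta)$-sound if, on every instance, its output is an $\epsilon$-WSCE with probability at least $1-\delta$. Its sample complexity is the largest number of queries it can make.

## 3 Sampling with Payoff Queries

### 3.1 Sample Complexity Lower Bounds

For fixed $m$ and $\epsilon$, an ordinary correlated equilibrium takes $\widetilde O(n)$ payoff queries. Well-supportedness costs another factor of $n$.

**Theorem 1 (Payoff Queries).** There is a constant $c>0$ such that, for all sufficiently large $n$, all $m\ge2$ and all $\epsilon\le1/8$, every $(\epsilon,1/10)$-sound policy needs at least $cn^2m/\epsilon^2$ payoff queries. If the queries are exact, it needs at least $cn^2m$.

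Lower bound proofs are in Appendix A.1.

### 3.2 Sampling Policies

**Notation:** We identify a product distribution $x=(x_1,\dots,x_n)$ with the vector $(x_i(a))_{i,a}\in\mathbb R^D$. Drawing $s\sim x$ and querying $((a,s_{-i}),i)$ gives an unbiased estimate of $u_i(a,x_{-i})$.

#### 3.2.1 Restart

This policy runs in blocks. Within a block, an action gains probability only in proportion to the mass it already has. As a result, only the block's starting actions can accumulate significant excess regret. Each block starts from actions played heavily in the previous block, whose mass absorbs that excess. A pigeonhole argument handles the first block that we keep.

Set
$$\eta=\frac{\epsilon}{16},\quad \gamma=\frac{\eta}{D(D+1)},\quad B=3m^2\Lambda,\quad \kappa=\frac{\log B}{\eta},\quad \Gamma=\Big\lceil\frac{8\kappa B^3}{\eta^2}\Big\rceil,\quad T=m\Gamma.$$
Here $\Lambda=C\log(D/\epsilon)$, with the absolute constant $C$ large enough that $\Lambda\ge\log(1+T/\gamma)$.

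**Algorithm 1: Restart**

1. Choose any profile $z^1$. For blocks $k=1,\dots,D+1$, do the following.
   - Each player $i$, writing $z=z_i^k$, sets $c_z=\Gamma$, $c_a=\gamma$ for $a\ne z$, and $r_{ab}=0$ for all $a,b$.
   - For $T$ rounds, each player does the following.
     - Set $y_{ab}=\exp(\kappa r_{ab}/c_a)$.
     - Let $x_i$ be stationary for the continuous-time chain with rate $y_{ab}/c_a$ from $a$ to $b$, plus an extra rate $\eta\sum_by_{ab}/c_a$ from $a$ to $z$.
     - Estimate each $u_i(a,x_{-i})$ to within $\eta$ by $v(a)\in[0,1]$.
     - Add $x_i(a)$ to $c_a$, and add $x_i(a)(v(b)-v(a))$ to $r_{ab}$.
   - Let $z_i^{k+1}$ be the action of player $i$ with the largest total probability in this block.
2. Find $k_0\le D+1$ such that, for every $i$, $z_i^{k_0}=z_i^k$ for some $k>k_0$.
3. Let $\mu$ be the sum of the product distributions played in blocks $k_0,\dots,D+1$. Delete every profile containing a pair with $M_p(\mu)<\eta/D$, and normalize.

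#### 3.2.2 Scale Halving

If no mixture of the distributions played so far is well-supported, a separating hyperplane proves it. Its weights may differ by exponential factors, but only their orders of magnitude matter, and these take $\widetilde O(D)$ bits to describe. This policy competes against all such weight vectors at once, measuring each on its own scale.

Set $\eta=\epsilon/31$, $J=\lceil\log_2(14n(D/\eta)^D)\rceil$ and $W=\{1,2,4,\dots,2^J\}^D$. An *expert* $e=(w,\phi)$ consists of $w\in W$ and a map $\phi$ from pairs to actions. There are $N=((J+1)m)^D$ experts. For a product distribution $x$ and $v\in[0,1]^D$, define
$$\Delta_e(x,v)=\frac{\sum_{i,a}w_{i,a}\,x_i(a)\,(v_{i,\phi(i,a)}-v_{i,a})}{\langle w,x\rangle}\in[-1,1].$$

The first stage produces product distributions $x^1,\dots,x^T$, where now $T=\lceil2\eta^{-2}\log(2N/\delta)\rceil$. For a positive vector $y$ and a nonempty set $V\subseteq W$, write
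$$\mu_y=\frac1T\sum_{t=1}^T\frac{x^t}{\langle y,x^t\rangle},\qquad \Psi_V(y)=\frac1{|V|}\sum_{w\in V}\frac{w}{\langle w,M(\mu_y)\rangle}.$$
The first sum is a sum of measures on profiles.

**Algorithm 2: Scale Halving**

1. Give each expert weight $1$. For $t=1,\dots,T$, do the following.
   - Choose $x^t$ so that the weighted sum of $\Delta_e(x^t,v)$ over experts vanishes for all $v$.
   - With one query per pair, obtain unbiased estimates $v^t_{i,a}$ of $u_i(a,x^t_{-i})$.
   - Multiply the weight of each $e$ by $1+\eta\Delta_e(x^t,v^t)$.
2. Set $V=W$. While $V\ne\emptyset$, and at most $\lfloor\log_2|W|\rfloor+1$ times, do the following.
   - Choose $w'\in W$ with $\Psi_V(w')\le2w'$ coordinatewise. Let $\nu$ be $\mu_{w'}$ normalized to a distribution.
   - Obtain estimates with $R_p(\nu)\le\widehat R_p(\nu)\le R_p(\nu)+\eta M_p(\nu)$ for all $p$.
   - Store $\nu$, and remove from $V$ every $w$ with $\langle w,\widehat R(\nu)\rangle\le14\eta\langle w,M(\nu)\rangle$.
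3. Find the mixture $\mu=\sum_j\alpha_j\nu_j$ of stored distributions that minimizes
$$\max_p\sum_j\alpha_j\big(\widehat R_p(\nu_j)-28\eta M_p(\nu_j)\big).$$
4. Find $\theta\in\{(\eta/D)^j:0\le j\le D\}$ such that no $M_p(\mu)$ lies in $(\theta\eta/D,\theta]$. Delete every profile containing a pair with $M_p(\mu)\le\theta$, and normalize.

Appendix A.2 shows that all choices required by the two algorithms exist.

### 3.3 Sample Complexity Upper Bounds

**Theorem 2 (Restart Complexity).** Restart is $(\epsilon,\delta)$-sound. It uses $n^2\cdot\mathrm{poly}(m,1/\epsilon,\log(n/\delta))$ payoff queries and polynomially many arithmetic operations and exponentials.

**Theorem 3 (Scale Halving Complexity).** Scale Halving is $(\epsilon,\delta)$-sound, and its number of payoff queries is
$$O\!\left(\frac{n^2m^2\min\{m,\epsilon^{-2}\}}{\epsilon^2}\,\log^2\frac{nm}{\epsilon\delta}\right).$$

For fixed $m$, Theorems 1 and 3 match up to logarithmic factors.

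Both policies output mixtures of product distributions. These can be converted into short explicit lists of profiles without further queries (Appendix A.3).

## 4 Sampling with Profile Queries

Theorems 2 and 3 also hold for profile queries, which are more informative. With these queries a policy can test many players at once, so one might expect the linear lower bound to be tight. It is not.

**Theorem 4 (Profile Queries).** There is a constant $c>0$ such that, for all sufficiently large $n$, all $m\ge2$ and all $\epsilon<1/2$, every $(\epsilon,1/10)$-sound policy needs at least $c\,n^{5/3}m/(\log n)^{1/3}$ profile queries.

The hard games hide a sequence of $\Theta(n)$ profitable deviations. The signal fades when about $K$ wrong deviations are tried together, so a direct search costs about $nm/K$ queries per deviation. The fading itself reveals which deviations are right. We make it gradual, so that exploiting it costs about $mK^2$ queries per deviation. The two costs balance at $K\approx n^{1/3}$.

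## 5 Summary and Discussion

Well-supported correlated equilibria of arbitrary games can be learned with polynomially many samples and in polynomial time. For a fixed number of actions, we have determined the number of payoffs that must be observed, up to logarithmic factors.

Three gaps remain. For profile queries, we only place the exponent of $n$ between $5/3$ and $2$. Our bounds do not match in $m$. Finally, Scale Halving is not computationally efficient, while Restart has a worse dependence on $m$ and $\epsilon$.

## A Proofs

### A.1 Lower Bounds

Both proofs use random games, so by averaging we may take the policy to be deterministic. Write $H^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$.

**Lemma 1.** Run a policy against two oracles, with the same bounded stopping rule. Suppose that along every history, the values of $H^2$ between the two answer distributions sum to at most $\beta$. Then the transcripts have total variation distance at most $\sqrt{2\beta}$.

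*Proof.* We show by induction on the maximum length that $1-H^2\ge1-\beta$ for the transcripts. If the first answer has distance $h$, every continuation has budget $\beta-h$, and $(1-h)(1-\beta+h)\ge1-\beta$. Total variation distance is at most $\sqrt{2H^2}$. ∎

#### Proof of Theorem 1

*Construction.* Form $L=\lfloor n/2\rfloor$ couples of players and order them at random. In couple $j$, choose a player $i_j$ and a nonzero action $b_j$ uniformly. A profile *matches* $j$ if $i_j$ plays $b_j$ and its partner plays $0$.

Action $0$ always pays $1/2$. Player $i_j$ receives $1/2+2\epsilon$ at profiles matching $1,\dots,j$. In all other cases a nonzero action pays $1/2-2\epsilon$. Noisy observations are Bernoulli.

An $\epsilon$-WSCE cannot use a nonzero action outside the pairs $(i_j,b_j)$. If its support matches $1,\dots,j-1$, then recommending $0$ to $i_j$ has conditional regret $2\epsilon$. By induction, the only $\epsilon$-WSCE is a single profile that matches every couple.

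*One level.* Fix $j\le L/2$ and condition on couples $1,\dots,j-1$ and their chosen pairs. Call a query $(s,i)$ *relevant* if $s$ matches $1,\dots,j-1$. Call it *deep* if, for some $j'\ge j$, we have $i=i_{j'}$ and $s$ matches $1,\dots,j'$.

The *null oracle* answers deep queries with mean $1/2-2\epsilon$, and other queries correctly. Its transcript is independent of the remaining hidden choices. A fixed query is deep with probability at most
$$\frac2L\sum_{r\ge1}\big(2(m-1)\big)^{-r}\le\frac{2}{L(m-1)}.$$

Let $h=\lceil1/(12800\epsilon^2)\rceil$ for noisy queries and $h=1$ for exact queries. Put $A=\lfloor hL(m-1)/40\rfloor$. Stop at termination, after the $A$-th relevant query, or just before answering the $h$-th deep query, whichever comes first.

Bernoulli laws with means $a,b\in[1/4,3/4]$ have $H^2\le(a-b)^2$. By Lemma 1, the true and null transcripts are therefore within $1/20$ in total variation. Under the null oracle:

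- The $h$-th deep query is reached with probability at most $1/20$, by Markov's inequality.
- The policy terminates correctly with probability at most $2^{-L/2}\le1/20$.
- More than $3A/4$ of the first $A$ relevant queries match $j$ with probability at most $2/3$, since each matches with probability at most $1/2$.

Outside these events, either the output is wrong or at least $A/4$ relevant queries fail to match $j$. Averaging over the conditioning, the latter has true probability at least $1/3-3/20-1/10=1/12$.

*Summing.* A query can match $1,\dots,j-1$ and fail to match $j$ for only one $j$. The expected number of queries is thus at least $\lfloor L/2\rfloor A/48=\Omega(hn^2m)$. ∎

#### Proof of Theorem 4

*Construction.* Set
$$k=\lceil3\log_2n\rceil,\quad G=\lceil(n/k^2)^{1/3}\rceil,\quad K=kG,\quad \ell=\lfloor n/(20G)\rfloor,\quad L=G\ell,\quad N=n(m-1).$$
Choose a uniformly random sequence of *marked* pairs $e_1,\dots,e_L$ with distinct players and nonzero actions. Let $E_j=\{e_1,\dots,e_j\}$, and split the sequence into consecutive groups $B_1,\dots,B_G$ of size $\ell$.

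Identify a profile with its set of pairs having nonzero action. Define
$$\lambda(s)=\max\{j:E_j\subseteq s\},\qquad f(s)=|s\setminus E_L|+\sum_{g=1}^G\min\{|s\cap B_g|,k\}.$$
Independently declare each profile *open* with probability $\sin^2\vartheta(s)$, where
$$\vartheta(s)=\tfrac\pi2\min\{1,\max\{0,2-f(s)/K\}\}.$$
Action $0$ pays $1/2$. A nonzero action pays $1$ if $s$ is open and the action's pair lies in $E_{\lambda(s)}$. Otherwise it pays $0$.

An $\epsilon$-WSCE uses no unmarked nonzero action. Every subset of $E_L$ has $f\le K$ and is open. Induction on $j$, as in Theorem 1, shows that the only $\epsilon$-WSCE is the profile $E_L$.

We tell the policy whether each query $s$ is open and, if so, we reveal $E_{\lambda(s)}$. This determines all payoffs. We may assume that the policy never repeats a query, so each answer uses a fresh coin. At the cost of one query, we may also assume that any single profile it outputs has been queried. Let $Q$ bound its number of queries. We may assume $Q\le n^2(m-1)$.

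Let $\tau_j$ be the index of the first open query containing $E_j$, with $\tau_0=0$, and let $\sigma_g=\tau_{(g-1)\ell}$. Put $A_1=\lfloor10^{-6}N/K\rfloor$ and $A_2=\lfloor10^{-6}NK\rfloor$. For $e_j\in B_g$, call $j$ *quick* if $\tau_j$ is finite and
$$\tau_j<\tau_{j-1}+A_1,\qquad \tau_j<\sigma_g+A_2.$$
We show that each $j$ is quick with probability at most $1/8$.

*Step 1: a group stays hidden until it is reached.* Call $s$ *revealing* if $f(s)<2K$ and $|s\cap B_g|>k$. Let $F$ be the event that a revealing query occurs before $\sigma_g$.

Condition on the marked pairs outside $B_g$. Consider the oracle that treats $B_g$ as unmarked in $f$ and caps $\lambda$ at $(g-1)\ell$. Its run is independent of $B_g$. It can be coupled to agree with the true run until $\sigma_g$ or the first revealing query. It therefore suffices to bound the probability that a fixed $s$ is revealing.

Let $U$ consist of the pairs of $s$ outside the other groups, and put $r=\max\{k,|U|-2K\}$. Then $|U|\le3Gr$, and a revealing $s$ has $|U\cap B_g|\ge r$. Any $r$ given pairs all lie in $B_g$ with probability at most $q^r$, where $q=\ell/((n-L)(m-1))$. Since $L\le n/20$, the probability is at most
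$$\binom{|U|}{r}q^r\le(3eGq)^r\le\big(2(m-1)\big)^{-k}.$$
A union bound over $Q$ queries gives $\Pr(F)\le1/n$.

*Step 2: one pair is hard to locate.* Now condition on every marked pair except $e_j$. Then $e_j$ is uniform over at least $N/2$ candidates.

The *capped oracle* uses the true $f$ but caps $\lambda$ at $j-1$. It agrees with the true oracle up to and including the coin at time $\tau_j$. We may therefore use it to compute the probability that $j$ is quick and $F$ fails.

The *null oracle* also treats $e_j$ as unmarked in $f$, so its run is independent of $e_j$. Call a query *sensitive* if it is revealing and contains $e_j$. The capped and null oracles differ only on sensitive queries. There $f$ changes by one, so
$$H^2\le1-\cos\frac{\pi}{2K}\le\frac2{K^2}.$$
Stop just before answering the $(S+1)$-th sensitive query, where $S=\lfloor K^2/1600\rfloor$. For each value of $e_j$, Lemma 1 bounds the total variation distance by $1/20$.

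If $j$ is quick and $F$ fails, the stopped capped run shows one of the following:

1. an open query containing $e_j$ with index in $[\tau_{j-1},\tau_{j-1}+A_1)$;
2. $S+1$ sensitive queries with indices in $[\sigma_g,\sigma_g+A_2)$.

In the unstopped null run, both windows and all queries are independent of $e_j$. A query that is open or sensitive has null value of $f$ at most $2K$. Any query with this property contains at most $2K$ candidates, so it contains $e_j$ with probability at most $4K/N$. By Markov's inequality, the two events have total null probability at most
$$\frac{4K}{N}\Big(A_1+\frac{A_2}{S+1}\Big)\le\frac1{20}.$$
Hence $\Pr(j\text{ is quick})\le1/n+1/20+1/20\le1/8$.

*Step 3: summing.* With probability at least $3/4$, at most $L/2$ indices are quick. So some run is correct and has at least $L/2$ indices that are not quick. On that run, $\tau_L\le Q$.

If at least $L/4$ indices violate the first inequality in the definition of quick, then $Q\ge LA_1/4$. Otherwise at least $L/4$ violate the second. In that case at least $G/4$ groups have $\tau_{g\ell}-\sigma_g\ge A_2$, and $Q\ge GA_2/4$. Both bounds are $\Omega(Nn^{2/3}k^{-1/3})$. ∎

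### A.2 Upper Bounds

**Lemma 2.** Throughout each block of Restart, every player has $r_{ab}\le3\eta c_a$ for all $a,b$.

*Proof.* Put $\rho_{ab}=r_{ab}/c_a\in[-1,1]$ and $P=\sum_{a,b}y_{ab}$. Since $B=e^{\kappa\eta}$, it suffices to show $P\le B^3$. Initially $P=m^2$. Suppose the bound has held so far, and write $\alpha_a=x_i(a)/c_a$.

The stationary flow out of $z$ is at most $P/\Gamma$. For $a\neq z$, the flow from $a$ into $z$ is at least $\eta\alpha_a$, because $y_{aa}=1$. Also $\alpha_z\le1/\Gamma$. Thus, for all $a$,
$$\alpha_a\le\frac{B^3}{\eta\Gamma}\le\frac{\eta}{8\kappa}.$$

Let $g_{ab}=v(b)-v(a)$. The update increases $\rho_{ab}$ by $\frac{\alpha_a}{1+\alpha_a}(g_{ab}-\rho_{ab})$. Using $\kappa\ge1$ and $e^q\le1+q+q^2$ for $|q|\le1$, the increase in $y_{ab}$ is at most
$$\kappa\alpha_ay_{ab}(g_{ab}-\rho_{ab}+6\kappa\alpha_a)\le\kappa\alpha_ay_{ab}(g_{ab}-\rho_{ab}+\eta).$$

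Stationarity gives $\sum_{a,b}\alpha_ay_{ab}(g_{ab}+\eta g_{az})=0$. So the increase in $P$ is at most
$$\sum_{a,b}\alpha_a\,\kappa(2\eta-\rho_{ab})e^{\kappa\rho_{ab}}\le mB^2\sum_a\alpha_a,$$
where we used $qe^{-q}\le1$ with $q=\kappa(2\eta-\rho_{ab})$.

Each round multiplies $c_a$ by $1+\alpha_a$, and $\alpha_a\le2\log(1+\alpha_a)$. The sum of $\alpha_a$ over the rounds so far is therefore at most $2\log(1+T/\gamma)\le2\Lambda$. After the update, $P\le m^2+2m^2\Lambda B^2\le B^3$. ∎

#### Proof of Theorem 2

There are $(D+1)TD$ estimates. By Hoeffding's inequality, $O(\eta^{-2}\log(DT/\delta))$ queries for each make them all accurate with probability at least $1-\delta$. This gives the query bound. Each stationary distribution is found by solving a linear system. Assume from now on that the estimates are accurate.

An index $k$ fails the test in step 2 only if some pair makes its last appearance in $z^1,\dots,z^{D+2}$ at $k$. At most $D$ indices fail, so $k_0$ exists.

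Fix $p=(i,a)$, and write $M_p=M_p(\mu)$. Let $h$ count the indices $k\in\{k_0+1,\dots,D+2\}$ with $z_i^k=a$. For each of them, block $k-1$ gives $p$ mass at least $T/m=\Gamma$. Hence $M_p\ge h\Gamma$.

At most $2h$ retained blocks start from $p$. Indeed, only block $k_0$ is not counted by $h$, and if it starts from $p$ then $h\ge1$. Sum Lemma 2 over the retained blocks and add the estimation error to get
$$R_p(\mu)\le3\eta\big(M_p+2h\Gamma+(D+1)\gamma\big)+2\eta M_p\le11\eta M_p+3\eta^2/D.$$
If $M_p\ge\eta/D$, this is at most $14\eta M_p$.

Each deleted pair has probability below $\eta/D$ in every retained product distribution. By independence across players, deletion removes at most an $\eta$ fraction of the mass of each other pair $p$. It therefore increases $R_p$ by at most $\eta M_p$. The remaining measure is nonzero, and its conditional regrets are at most $15\eta/(1-\eta)\le\epsilon$. ∎

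**Lemma 3.** The points $x^t$ in Scale Halving exist. With probability at least $1-\delta/2$, every $w\in W$ satisfies $\langle w,R(\mu_w)\rangle\le3\eta$.

*Proof.* Let $\pi$ be the normalized expert weights. Define
$$q_i^x(a,b)=\mathbb E_{(w,\phi)\sim\pi}\frac{w_{i,a}\mathbf 1\{\phi(i,a)=b\}}{\langle w,x\rangle},\qquad F_{i,b}(x)=\sum_a\big(x_i(a)q_i^x(a,b)-x_i(b)q_i^x(b,a)\big).$$
We have $\sum_bq_i^x(a,b)\le2^J$ and $\sum_bF_{i,b}=0$. So $x\mapsto x+2^{-J}F(x)$ maps the product of simplices continuously into itself. At a Brouwer fixed point $F(x)=0$, and then $\mathbb E_\pi\Delta_e(x,v)=\langle F(x),v\rangle=0$ for all $v$.

It follows that the total expert weight always equals $N$. Since $\log(1+q)\ge q-q^2$ for $|q|\le1/2$, every expert satisfies
$$\frac1T\sum_t\Delta_e(x^t,v^t)\le\eta+\frac{\log N}{\eta T}\le\frac{3\eta}2.$$

The function $\Delta_e$ is linear in $v$ and lies in $[-1,1]$. By the Azuma–Hoeffding inequality, replacing each $v^t$ by its conditional mean raises this average by more than $\eta$ with probability at most $e^{-\eta^2T/2}\le\delta/(2N)$. After the replacement, the average equals $\sum_pw_pR_{p,\phi(p)}(\mu_w)$. Take a union bound over experts and maximize over $\phi$. ∎

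**Lemma 4.** For every nonempty $V\subseteq W$, some $w'\in W$ satisfies $\Psi_V(w')\le2w'$.

*Proof.* The map $\Psi_V$ is continuous, coordinatewise nondecreasing and homogeneous of degree one. Its value is a positive combination of elements of $V$. Dividing by the sum of the coefficients gives a continuous map from $\mathrm{conv}(V)$ to itself.

At a fixed point $y$ of that map, $\Psi_V(y)=cy$ for some $c>0$. Both $y$ and $\Psi_V(y)$ have inner product $1$ with $M(\mu_y)$, so $c=1$.

Round each coordinate of $y$ up to a power of two. This gives $w'\in W$ with $y\le w'\le2y$. Then $\Psi_V(w')\le\Psi_V(2y)=2y\le2w'$. ∎

#### Proof of Theorem 3

*Queries.* Let $\mathcal L=\log(D/(\epsilon\delta))$. Then $\log N=O(D\mathcal L)$, so step 1 uses $TD=O(D^2\mathcal L/\epsilon^2)$ queries. Step 2 has $O(D\mathcal L)$ iterations.

For $p=(i,a)$ with $M_p(\nu)>0$, estimate each $\mathbb E_\nu[u_i(b,s_{-i})\mid s_i=a]$ to within $\eta/4$ by $\hat u_b$. Set
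$$\widehat R_p=M_p(\nu)\big(\max_b\hat u_b-\hat u_a+\eta/2\big),$$
and set $\widehat R_p=0$ if $M_p(\nu)=0$. These estimates meet the requirement of step 2.

With fresh samples and total failure probability $\delta/2$, all iterations together cost $O(D^2m\mathcal L^2/\epsilon^2)$ queries. Alternatively, estimate every $u_i(b,x^t_{-i})$ once to within $\eta/4$, at total cost $O(D^2\mathcal L^2/\epsilon^4)$. The required conditional expectations are known convex combinations of these values. The cheaper option gives the stated bound.

*Halving.* Assume that the estimates are accurate and that the conclusion of Lemma 3 holds. Since $R\ge0$, each iteration has
$$\frac1{|V|}\sum_{w\in V}\frac{\langle w,\widehat R(\nu)\rangle}{\langle w,M(\nu)\rangle}\le\langle\Psi_V(w'),R(\mu_{w'})\rangle+\eta\le2\langle w',R(\mu_{w'})\rangle+\eta\le7\eta.$$
By Markov's inequality, at least half of $V$ is removed. Thus $V$ ends empty.

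*Mixing.* Let $y$ be any probability vector on pairs. Let $w_p$ be the least power of two that is at least $\max\{1,2^Jy_p\}$. Then $w\in W$ and $2^Jy_p\le w_p\le2^{J+1}y_p+1$.

Some stored $\nu$ removed $w$. Since $\sum_pM_p(\nu)=n$,
$$\langle y,\widehat R(\nu)\rangle\le28\eta\langle y,M(\nu)\rangle+14\eta n2^{-J}.$$
By the minimax theorem, the value in step 3 is at most $14\eta n2^{-J}\le\eta(\eta/D)^D$. Convexity of $R_p$ gives
$$R_p(\mu)\le28\eta M_p(\mu)+\eta(\eta/D)^D\qquad\text{for all }p.$$

*Deleting.* Step 4 considers $D+1$ disjoint intervals and only $D$ masses, so $\theta$ exists. Each deleted pair has mass at most $\theta\eta/D$. The total mass removed is therefore at most $\eta\theta<1$.

Each other pair has $M_p(\mu)>\theta\ge(\eta/D)^D$. After deletion, its mass is at least $(1-\eta)M_p(\mu)$ and its regret is at most $30\eta M_p(\mu)$. Finally, $30\eta/(1-\eta)\le\epsilon$. ∎

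### A.3 Equilibria with Small Support

Let $\mu$ be a known $\epsilon$-WSCE with $\epsilon\le1/2$, and let $D'\le D$ be its number of pairs of positive mass. On its support, put $f(s)=\sum_i1/M_{(i,s_i)}(\mu)$. Then $\mu f/D'$ is a distribution. Draw $S$ profiles from it, and give each draw $s$ weight $D'/(Sf(s))$. The resulting measure $\mu'$ has expectation $\mu$.

Fix a pair $p$ of positive mass and an action $b$. Each of $M_p(\mu')/M_p(\mu)$ and $R_{p,b}(\mu')/M_p(\mu)$ is a sum of independent terms bounded in absolute value by $D/S$. Their expected absolute values sum to at most $1$, so the variance is at most $D/S$.

By Bernstein's inequality, $S=O(D\epsilon^{-2}\log(D/\delta))$ draws make all these sums accurate to within $\epsilon$ with probability at least $1-\delta$. The conditional regrets of $\mu'$ are then at most $2\epsilon/(1-\epsilon)$, so $\mu'$ normalizes to a $4\epsilon$-WSCE supported on at most $S$ profiles. ∎
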